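# The Greedy Regularized Tseng Method Has No Dimension-Free Last-Iterate Rate: Sharp Bounds for Three or More Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine worst-case convergence rates for the regularized Tseng method of Taiwo and Reich, which at each step follows the monotone inclusion with the largest forward-backward displacement. The regularization parameters $\tau_n$ decrease to zero, and $1/\tau_n$ has bounded increments. For three or more inclusions, the residual of the last iterate has a uniform rate of convergence if and only if the space is finite dimensional. For affine problems in dimension $d$, the best exponent of $\tau_n$ is $e^{-\Theta(d)}$. Under a source condition of order $\nu\in(0,1]$, and if $\tau_n$ decreases slowly enough, both the error and the last residual have exact worst-case order $\tau_n^{\nu/(4-2\nu)}$, while the best residual has order $\tau_n^{1/(2-\nu)}$. The lower bounds use linear operators and a constant step size $\lambda$ with $\lambda\tau_1\le1/2$. Without regularization, two linear operators already rule out a dimension-free rate.

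**Keywords:** common variational inclusion; greedy control; last iterate; lower bound; Tikhonov regularization; Tseng algorithm

**MSC:** 47H05; 47H09; 47J25; 65K15

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space. For $i\in[I]:=\{1,\dots,I\}$, let $S_i:\mathcal H\rightrightarrows\mathcal H$ be maximal monotone, and let $T_i:\mathcal H\to\mathcal H$ be monotone and Lipschitz continuous. The common variational inclusion problem is to

$$\text{find } u\in\Omega:=\bigcap_{i\in[I]}(T_i+S_i)^{-1}(0).\tag{1}$$

A popular strategy is to try all the operators and keep the one that moves the current point farthest. This greedy rule goes back to the remotest-set control for projections [1].

Taiwo and Reich [2] combined it with Tseng's splitting [3], self-adaptive step sizes and a vanishing regularization term $\tau_n\mathcal F$; see Algorithm 1 below. They measured progress by the forward-backward residual, which for (1) takes the form

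$$r(u):=\max_{i\in[I]}\|u-J_{\lambda_1S_i}(u-\lambda_1T_iu)\|.\tag{2}$$

In [2, Remark 4], they asked for the rate of convergence of their method and for a comparison with related methods.

The related results suggest that a polynomial rate should hold.

- For one operator, the proximal point method has residual $O(n^{-1/2})$ [4] and Halpern's iteration has residual $O(1/n)$ [5,6]. See [7,8] for the connection with Tikhonov regularization.
- For several resolvents $J_i$ with average $\bar J$ and a common fixed point $x^*$, we have $\frac1I\sum_i\|u-J_iu\|^2\le\langle u-\bar Ju,u-x^*\rangle$. Hence Halpern's iteration for $\bar J$ gives $r(u_n)=O(\sqrt{I/n})$.
- Cyclic projections onto convex sets have residual $o(n^{-1/4})$ [9].
- Remotest projections are Polyak subgradient steps for the largest distance, so their last iterate has residual $O(n^{-1/4})$ [10].

None of these bounds depends on the dimension. Rates for the error are also known for greedy projections onto subspaces under a source condition [11,12], and for fixed point methods under error bounds [13,14].

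The analysis in [2] cannot be turned into a rate. Following the case $I=1$ [15], it tracks a common solution of the inclusions $0\in(T_i+S_i+\tau\mathcal F)u$, and such a point need not exist. For example, take $\mathcal H=\mathbb R$, $S_i=0$, $T_1u=u$, $T_2u=2u$ and $\mathcal Fu=u-1$. The two inclusions then have the different solutions $\tau/(1+\tau)$ and $\tau/(2+\tau)$.

In this paper, we answer the question of [2] for $I\ge3$. Suppose that $\tau_n\downarrow0$ and that $1/\tau_n$ has bounded increments. The exact worst-case orders, over problems with uniformly bounded data, are as follows.

| Class of problems | Last residual | Best residual |
|---|---|---|
| No further assumption | $1$ | $\tau_n^{1/2}$ |
| Source condition of order $\nu\in(0,1]$, with $\tau_n$ decreasing slowly enough | $\tau_n^{\nu/(4-2\nu)}$ | $\tau_n^{1/(2-\nu)}$ |

The upper bounds hold for all $I$ and allow adaptive step sizes. The lower bounds are proved for a constant step size $\lambda_1$ with $\lambda_1\tau_1\le1/2$, and they use three linear operators. Thus the residual of the last iterate can be as large as its error, and it can tend to zero arbitrarily slowly.

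In each fixed dimension $d$, we prove a polynomial rate without any regularity assumption on the operators. For affine problems, its best exponent is exponentially small in $d$. We also show that the unregularized greedy method has no dimension-free rate for two linear operators.

The main new ingredient is a family of linear resolvents for which the greedy rule permits every switching sequence between two prescribed dynamics. The other tools have precedents. Slow rotations through successive orthogonal directions appear in [16,17]. Strong convergence with maximal-proximity control is known for related hybrid methods [18]. Our error estimate adapts the argument for the relaxed greedy algorithm [19] to variational source conditions of the kind used in [20]. Lemma 5 is in the spirit of the length bounds for self-contracted curves [21].

The paper is organized as follows. Section 2 contains preliminary results. Section 3 establishes the upper bounds and Section 4 the lower bounds. Section 5 gives two applications, and Section 6 concludes.

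## 2. Preliminaries

We write $J_{\lambda S}:=(\mathrm{Id}+\lambda S)^{-1}$. The resolvents of maximal monotone operators are exactly the firmly nonexpansive self-mappings of $\mathcal H$. A linear mapping $J$ is firmly nonexpansive if and only if $\langle Ju,u-Ju\rangle\ge0$ for all $u$.

**Lemma 1** ([22]). *If $S$ is maximal monotone and $T:\mathcal H\to\mathcal H$ is monotone and Lipschitz continuous, then $T+S$ is maximal monotone. Its zero set is closed and convex, and its graph is sequentially weak-strong closed. A variational inequality with a strongly monotone Lipschitz operator over a nonempty closed convex set has a unique solution.*

**Lemma 2** ([23]). *Suppose that $0\le\Psi_{n+1}\le(1-a_n)\Psi_n+a_nb_n$ for large $n$, where $a_n\in(0,1)$, $\sum a_n=\infty$ and $\limsup b_n\le0$. Then $\Psi_n\to0$.*

**Lemma 3** (John's theorem [24]). *For each seminorm $q$ on $\mathbb R^d$, there is a symmetric positive semidefinite matrix $\Gamma$ with $\|\Gamma x\|\le q(x)\le\sqrt d\,\|\Gamma x\|$ for all $x$.*

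The next fact is standard.

**Lemma 4.** *With $S,T$ as in Lemma 1, put $p_\lambda:=u-J_{\lambda S}(u-\lambda Tu)$. Then $\|p_\lambda\|$ lies between $\|p_{\lambda'}\|$ and $(\lambda/\lambda')\|p_{\lambda'}\|$.*

**Proof.** Monotonicity of $S$ and the Cauchy–Schwarz inequality give

$$0\le\Big\langle\frac{p_\lambda}{\lambda}-\frac{p_{\lambda'}}{\lambda'},\,p_{\lambda'}-p_\lambda\Big\rangle\le\Big(\frac{\|p_\lambda\|}{\lambda}-\frac{\|p_{\lambda'}\|}{\lambda'}\Big)\big(\|p_{\lambda'}\|-\|p_\lambda\|\big).\qquad\square$$

**Lemma 5.** *Let $\eta>0$ and $m>2\cdot11^d$. Suppose that $z_1,\dots,z_{m+1}\in\mathbb R^d$ satisfy*

$$\|z_j-z_l\|\le\|z_j-z_k\|+\eta\quad\text{whenever } j<k<l.$$

*Then $\|z_j-z_{m+1}\|\le10\eta$ for some $j\le m$.*

**Proof.** Suppose that $s_j:=\|z_j-z_{m+1}\|>10\eta$ for all $j\le m$. By volume comparison, the unit sphere can be partitioned into at most $11^d$ sets of diameter at most $2/5$. One set contains the directions of $z_j-z_{m+1}$, $z_k-z_{m+1}$ and $z_l-z_{m+1}$ for some $j<k<l\le m$. Then

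$$s_j-\eta\le\|z_j-z_k\|\le|s_j-s_k|+\tfrac25\min\{s_j,s_k\}.$$

If $s_k\le s_j$, this gives $s_k\le\frac53\eta$, which is impossible. Hence $s_k>s_j$, and the same inequality gives $s_k\ge\frac85s_j-\eta>\frac32s_j$. Likewise, $s_l>\frac32s_k$. On the other hand,

$$s_l-s_j\le\|z_j-z_l\|\le\|z_j-z_k\|+\eta\le s_k-\tfrac35s_j+\eta.$$

Thus $s_l<s_k+\frac12s_j<\frac32s_k$, a contradiction. $\square$

## 3. Convergence Rates of the Regularized Method

**Assumption 1.**

- **(B1)** The $S_i$ are maximal monotone, the $T_i$ are monotone and $L$-Lipschitz, $\mathcal F$ is $\gamma$-strongly monotone and $L$-Lipschitz, and $\Omega\neq\emptyset$. The unique $x^*\in\Omega$ with $\langle\mathcal Fx^*,u-x^*\rangle\ge0$ for all $u\in\Omega$ satisfies $\|u_1-x^*\|\le R$ and $\|\mathcal Fx^*\|\le R$.
- **(B2)** $\lambda_1>0$, $\mu\in(0,1)$, the sequences $\mu_n,\rho_n\ge0$ are summable, $\tau_n>0$, $\tau_n\to0$ and $\sum\tau_n=\infty$.

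For the rates, we also assume the following.

- **(B3)** There is $\theta>0$ such that $0\le1/\tau_{n+1}-1/\tau_n\le\theta$ for all $n$.

This covers all positive multiples of $(n+n_0)^{-p}$ with $0<p\le1$, and every nonincreasing sequence allowed in [2].

---

**Algorithm 1** ([2]). Given $u_n$ and $\lambda_n$:

**Step 1:** Compute $y_n^i=J_{\lambda_nS_i}(u_n-\lambda_nT_iu_n-\lambda_n\tau_n\mathcal Fu_n)$ for $i\in[I]$.

**Step 2:** Choose $i_n\in\arg\max_i\|y_n^i-u_n\|$ and put $y_n:=y_n^{i_n}$.

**Step 3:** Put $u_{n+1}=y_n-\lambda_n(T_{i_n}y_n-T_{i_n}u_n)$ and

$$\lambda_{n+1}=\min\Big\{\lambda_n+\rho_n,\ \frac{(\mu+\mu_n)\|y_n-u_n\|}{\|T_{i_n}y_n-T_{i_n}u_n\|}\Big\},$$

where the quotient is $+\infty$ if its denominator vanishes.

---

In this section, $C$ and $c$ denote positive constants that may change from line to line. They, and the meaning of "large $N$", depend only on $L,\gamma,R$ and the parameters of the algorithm. They may also depend on the numbers $M,\nu,d$ when these occur. They do not depend on $I$ or on the operators.

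The residual (2) is $(2+\lambda_1L)$-Lipschitz and vanishes exactly on $\Omega$. Put

$$\underline\lambda:=\min\{\lambda_1,\mu/L\},\qquad\bar\lambda:=\lambda_1+\sum_n\rho_n,\qquad\bar\mu:=\frac{1+\mu}2,\qquad\Delta_n:=\|u_n-y_n\|.$$

We call $n$ *regular* if $\lambda_n\|T_{i_n}u_n-T_{i_n}y_n\|\le\bar\mu\Delta_n$.

**Lemma 6.** *Under (B1) and (B2), we have $\underline\lambda\le\lambda_n\le\bar\lambda$. The number of irregular indices is bounded by an integer $B$ depending only on $L$ and the step size parameters.*

**Proof.** The bounds follow from $\min\{\lambda_n,\mu/L\}\le\lambda_{n+1}\le\lambda_n+\rho_n$. For all $n$ beyond a fixed index, $\mu+\mu_n\le\mu':=(\mu+\bar\mu)/2$. If such an $n$ is irregular, then $\lambda_{n+1}\le\lambda_n\mu'/\bar\mu$, so the step size drops by at least $\underline\lambda(1-\mu'/\bar\mu)$. The sum of all drops is at most $\bar\lambda$. $\square$

**Lemma 7.** *Assume (B1) and (B2), and put $E_n:=\|u_n-x^*\|^2$. The iterates lie in a ball $\mathcal B$ with center $x^*$ and radius $C$. For regular $n$ and $z\in\mathcal B$,*

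$$E_{n+1}\le(1-2\gamma\lambda_n\tau_n)E_n+2\lambda_n\tau_n\langle\mathcal Fx^*,x^*-u_n\rangle-c\,r(u_n)^2+C\tau_n^2,\tag{3}$$

$$\|u_{n+1}-z\|^2\le\|u_n-z\|^2-c\,r(u_n)^2+C\big(r(z)+\tau_n\big).\tag{4}$$

*For every $n$ and $z\in\mathcal B$,*

$$\|u_{n+1}-z\|\le C\big(\|u_n-z\|+r(z)+\tau_n\big).\tag{5}$$

**Proof.** Removing the regularization term moves each $y_n^i$ by at most $\lambda_n\tau_n\|\mathcal Fu_n\|$. Hence Step 2 and Lemmas 4 and 6 give

$$c\,r(u_n)-C\tau_n\|\mathcal Fu_n\|\le\Delta_n\le C\big(r(u_n)+\tau_n\|\mathcal Fu_n\|\big).\tag{6}$$

Write $i=i_n$ and $e:=\lambda_n(T_iu_n-T_iy_n)$. Then $u_{n+1}=y_n+e$, $\|u_{n+1}-u_n\|\le C\Delta_n$, and

$$u_n-y_n-e-\lambda_n\tau_n\mathcal Fu_n\in\lambda_n(T_i+S_i)y_n.$$

Let $q\in(T_i+S_i)z'$. Expanding both squared distances around $y_n$ and using monotonicity, we obtain

$$\|u_{n+1}-z'\|^2\le\|u_n-z'\|^2-\Delta_n^2+\|e\|^2-2\lambda_n\langle\tau_n\mathcal Fu_n+q,\,y_n-z'\rangle.\tag{7}$$

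Take $(z',q)=(x^*,0)$ and note that

$$-\langle\mathcal Fu_n,y_n-x^*\rangle\le-\gamma E_n+\langle\mathcal Fx^*,x^*-u_n\rangle+\|\mathcal Fu_n\|\Delta_n.$$

For regular $n$, Young's inequality and (6) now give (3), with $C\tau_n^2(1+E_n)$ in place of $C\tau_n^2$.

Since $2\langle\mathcal Fx^*,x^*-u_n\rangle\le\gamma E_n+R^2/\gamma$, all regular $n$ beyond a fixed index satisfy

$$E_{n+1}\le(1-\tfrac12\gamma\lambda_n\tau_n)E_n+C\lambda_n\tau_n\le\max\{E_n,C\}.$$

At the boundedly many other indices, (6) gives $E_{n+1}\le C(E_n+1)$. Thus $E_n\le C$, and (3) follows.

Inequality (5) follows from (6) and the Lipschitz continuity of $r$. For (4), apply (7) with

$$z':=J_{\lambda_1S_i}(z-\lambda_1T_iz),\qquad q:=(z-z')/\lambda_1+T_iz'-T_iz,$$

and use $\|z-z'\|\le r(z)$, $\|q\|\le Cr(z)$, boundedness and (6). $\square$

Under (B3), we define

$$c_0:=\min\Big\{\frac1{4\theta},\frac1{8\lambda_1}\Big\},\qquad\ell_N:=\lfloor c_0/\tau_N\rfloor.$$

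Since $1/\tau_N\le1/\tau_n+\theta(N-n)$ for $n\le N$, all large $N$ satisfy

$$\ell_N\le N/2\qquad\text{and}\qquad\tau_n\le2\tau_N\quad\text{for }n\ge N-\ell_N.\tag{8}$$

For $\nu\in[0,1]$, the *source condition of order $\nu$* is

$$\langle\mathcal Fx^*,x^*-u\rangle\le\frac\gamma2\|u-x^*\|^2+M\,r(u)^\nu\qquad\forall u\in\mathcal H.\tag{9}$$

With the convention $r^0=1$, it always holds for $\nu=0$ and $M=R^2/(2\gamma)$. Throughout, we put

$$\kappa:=\frac{\nu}{4-2\nu}\in[0,\tfrac12].$$

**Theorem 1.** *Assume (B1) and (B2).*

*(a) The sequence $\{u_n\}$ converges strongly to $x^*$.*

*(b) Assume also (B3) and (9). If $\nu>0$, assume further that*

$$\limsup_{n\to\infty}\,(1/\tau_{n+1}-1/\tau_n)<\gamma\underline\lambda.\tag{10}$$

*Then, for large $N$,*

$$\|u_N-x^*\|\le C\tau_N^\kappa,\qquad r(u_N)\le C\tau_N^\kappa,\qquad\min_{N-\ell_N\le n\le N}r(u_n)\le C\tau_N^{1/2+\kappa}.$$

**Proof.** (a) By Lemma 6 and (3), eventually

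$$E_{n+1}\le(1-2\gamma\lambda_n\tau_n)E_n+2\lambda_n\tau_nb_n,\qquad b_n:=\langle\mathcal Fx^*,x^*-u_n\rangle-c\,\frac{r(u_n)^2}{\tau_n}+C\tau_n.$$

Suppose that $b_n\ge\varepsilon>0$ along a subsequence. Then $r(u_n)\to0$ along it, and we may assume that $u_n\rightharpoonup\bar u$. Apply Lemma 1 to the pairs $(z',q)$ from the preceding proof, with $z=u_n$ and each $i\in[I]$. This gives $\bar u\in\Omega$. Hence $\varepsilon\le\langle\mathcal Fx^*,x^*-\bar u\rangle\le0$, a contradiction. Thus $\limsup b_n\le0$, and Lemma 2 applies.

(b) We have $1+2\kappa=2/(2-\nu)\le2$. For regular $n$, inequalities (3) and (9) and Young's inequality give

$$E_{n+1}\le(1-\gamma\underline\lambda\tau_n)E_n-c\,r(u_n)^2+C\tau_n^{1+2\kappa}.\tag{11}$$

We claim that $V_n:=E_n/\tau_n^{2\kappa}$ is bounded. For $\nu=0$, this is Lemma 7.

Let $\nu>0$. By (10), there is $\theta'<\gamma\underline\lambda$ with $(\tau_n/\tau_{n+1})^{2\kappa}\le1+\theta'\tau_n$ for large $n$. At large regular $n$, (11) therefore gives

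$$V_{n+1}\le(1-c\tau_n)V_n+C\tau_n\le\max\{V_n,C\}.$$

At the boundedly many other indices, (5) gives $V_{n+1}\le C(V_n+1)$. This proves the claim and the first two estimates.

Finally, sum (11) over the regular indices in $[N-\ell_N,N)$. They form at most $B+1$ intervals, so (8) gives

$$\sum r(u_n)^2\le C\tau_N^{2\kappa}+C\ell_N\tau_N^{1+2\kappa}\le C\tau_N^{2\kappa}.$$

The sum has at least $\ell_N-B\ge c/\tau_N$ terms, which proves the last estimate. $\square$

**Remark 1.** By (6), the iterate with the smallest displacement $\Delta_n$ in $[N-\ell_N,N]$ also has residual $O(\tau_N^{1/2+\kappa})$. Finding it requires no additional operator evaluations.

For $\nu=0$, Theorem 1 gives no rate for the last iterate. We next obtain one in finite dimensions. We call a problem *affine* if all $T_i$ are affine and all $S_i$ have affine graphs.

**Theorem 2.** *Assume (B1)–(B3), and let $\dim\mathcal H=d<\infty$. Then $r(u_N)\le C\tau_N^{\omega}$ for large $N$, where*

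*(a) $\omega=\frac14\,3^{-(B+1)(2\cdot11^d+1)}$ in general;*

*(b) $\omega=4^{-d-1}$ for affine problems.*

**Proof.** (a) Put $m:=2\cdot11^d+1$, $q:=(B+1)m$, $t:=\lfloor\ell_N^{\,3^{-q}}\rfloor$ and $t_k:=t^{3^k}$. For large $N$, we have $t\ge2$. Consider the index intervals

$$\mathcal I_k:=[N-t_k,\,N-t_{k-1}),\qquad1\le k\le q.$$

By Lemma 6, some $m$ consecutive intervals contain only regular indices. In each of them, choose an iterate $z_k$ of least residual. Summing (4) with $z=x^*$ over $\mathcal I_k$ gives

$$r(z_k)^2\le C(1/t_k+\tau_N)\le C/t_k.$$

Consequently,

$$t_{k-1}\big(r(z_k)+\tau_N\big)\le Ct_{k-1}^{-1/2}\le Ct^{-1/2}.\tag{12}$$

Let $p$ be the first iterate after these $m$ intervals. At most $t_{k-1}$ steps lie between the end of $\mathcal I_k$ and time $N$. By (4) and (12), from the end of $\mathcal I_k$ until $p$, the distance to $z_k$ can never rise by more than $\eta:=Ct^{-1/4}$.

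The chosen points in chronological order, followed by $p$, therefore satisfy the hypothesis of Lemma 5. Hence $\|z_k-p\|\le10\eta$ for some $k$.

From $p$ to $u_N$, use (4) at the regular indices and (5) at the at most $B$ others. Together with (12), this gives $\|u_N-z_k\|\le C\eta$. Thus $r(u_N)\le r(z_k)+C\eta\le Ct^{-1/4}\le C\tau_N^\omega$.

(b) In the affine case, $x\mapsto r(x^*+x)$ is a seminorm. Let $\Gamma$ be given by Lemma 3, and put $\varepsilon_k:=\tau_N^{\,4^{-k}}$. One of the intervals $(\varepsilon_{k-1},\varepsilon_k]$, $1\le k\le d+1$, contains no eigenvalue of $\Gamma$. Write it as $(\varepsilon^4,\varepsilon]$, and note that $\tau_N\le\varepsilon^4$.

Let $V$ be spanned by the eigenvectors with eigenvalue at most $\varepsilon^4$. Let $z_n$ be the projection of $u_n$ onto $x^*+V$, and put $\delta_n:=\|u_n-z_n\|$. Then $z_n\in\mathcal B$, $r(z_n)\le C\varepsilon^4$ and $r(u_n)\ge\varepsilon\delta_n$.

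For regular $n\ge N-\ell_N$, inequality (4) gives

$$\delta_{n+1}^2\le(1-c\varepsilon^2)\delta_n^2+C\varepsilon^4.$$

For irregular $n$ in this range, (5) gives $\delta_{n+1}^2\le C(\delta_n^2+\varepsilon^4)$. Since $\ell_N-B\ge c\varepsilon^{-4}$, we obtain $\delta_N^2\le C(e^{-c/\varepsilon^2}+\varepsilon^2)\le C\varepsilon^2$. Hence $r(u_N)\le C\varepsilon\le C\varepsilon_{d+1}$. $\square$

## 4. Lower Bounds

In this section, $T_i=0$, $\rho_n=0$ and $\mathcal Fu=u-a$, so that $\lambda_n=\lambda_1$. We specify $S_i$ through its resolvent $J_i:=J_{\lambda_1S_i}$. With $\beta_n:=\lambda_1\tau_n$, Algorithm 1 becomes

$$\tilde u_n=(1-\beta_n)u_n+\beta_na,\qquad i_n\in\arg\max_i\|u_n-J_i\tilde u_n\|,\qquad u_{n+1}=J_{i_n}\tilde u_n.\tag{13}$$

Here $r(u)=\max_i\|u-J_iu\|$. We call a control sequence $(i_n)$ *admissible* if it satisfies (13).

Our linear examples have ties in Step 2. The first lemma shows that no tie-breaking rule can avoid the lower bounds.

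**Lemma 8.** *Let $\beta_n\in[0,\frac12]$, and let $(i_n)$ be admissible. There are firmly nonexpansive mappings $\varphi_i:\mathbb R\to\mathbb R$, each with the unique fixed point $0$, with the following property. For the resolvents $J_i\oplus\varphi_i$, the anchor $(a,0)$ and the starting point $(u_1,1)$, the index $i_n$ is the unique maximizer at every step.*

**Proof.** Put $t_1:=1$, $\tilde t_n:=(1-\beta_n)t_n$ and $t_{n+1}:=\tilde t_n/3$. Define $\varphi_i(\tilde t_n):=\tilde t_n/3$ if $i=i_n$, and $\varphi_i(\tilde t_n):=\tilde t_n/2$ otherwise. Interpolate linearly, and extend by $0$ on $(-\infty,0]$ and by a constant on $[\tilde t_1,\infty)$.

Since $\tilde t_{n+1}\le\tilde t_n/3$, all slopes lie in $[0,1]$, so $\varphi_i$ is firmly nonexpansive. The index $i_n$ is the unique maximizer of $|t_n-\varphi_i(\tilde t_n)|$, and squared displacements add in a direct sum. $\square$

Both constructions below use a chain of slow rotations. Given orthonormal vectors $e_1,\dots,e_K$ and positive integers $m_1,\dots,m_{K-1}$, put $v_k:=\pi/(2m_k)$. For $j\in\{1,2\}$, define a skew-adjoint operator $A_j$ by

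$$A_je_k=-v_ke_{k+1},\qquad A_je_{k+1}=v_ke_k\qquad(1\le k<K,\ \ k\equiv j\bmod2),\tag{14}$$

and by zero on all other basis vectors. Then $e^{-m_kA_j}e_k=e_{k+1}$ when $k\equiv j\bmod 2$.

### 4.1. Three Operators with Regularization

Assume (B2), (B3) and $\beta_1\le\frac12$. Given $h>0$ and $K\ge1$, define the weights

$$w_0=w_1:=\sqrt h,\qquad w_{k+1}:=w_k^{2/3}\quad(k\ge1),$$

and suppose that $w_K\le2^{-9}$. Let $X:=\mathbb R^{K+1}$ have the basis $e_0,\dots,e_K$, and put $D:=\operatorname{diag}(w_0,\dots,w_K)$. Use $m_k:=\lceil160/w_k\rceil$ in (14), put $A_3:=0$, and define

$$G_ix:=2D^2x-h\langle x,e_0\rangle e_1+A_ix,\qquad i=1,2,3.$$

We have $\|G_3x\|\le3w_K\|Dx\|$ and $\|A_ix\|\le\|Dx\|/100$. Also, $h|\langle x,e_0\rangle\langle x,e_1\rangle|\le\frac12\|Dx\|^2$. Therefore,

$$\langle G_ix,x\rangle\ge\tfrac32\|Dx\|^2,\qquad\|G_ix\|\le\tfrac1{50}\|Dx\|,\qquad\|\mathrm{Id}-G_i\|\le1.\tag{15}$$

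Put $Y:=X\oplus X$, and define $W_1,W_2:X\to Y$ by

$$W_1x:=(Dx,G_2x),\qquad W_2x:=(Dx,G_1x).$$

The crossed indices make $\|G_jx\|^2+\|W_jx\|^2$ independent of $j$. On $X\oplus Y$, define

$$J_j(x,p):=\big(x-G_jx,\ \tfrac12p+W_jx\big)\quad(j=1,2),\qquad J_3(x,p):=(x-G_3x,\,0).\tag{16}$$

These mappings are firmly nonexpansive. Indeed, for $u=(x,p)$ and $j=1,2$, (15) gives

$$\langle J_ju,u-J_ju\rangle=\langle G_jx,x\rangle-\|G_1x\|^2-\|G_2x\|^2-\|Dx\|^2+\tfrac14\|p\|^2\ge0,$$

and $\langle J_3u,u-J_3u\rangle=\langle G_3x,x\rangle-\|G_3x\|^2\ge0$. The only fixed point of $J_3$ is $0$, so $\Omega=\{0\}$. Since $r(u)\ge\|p\|$ and $r(u)\ge\|\frac12p-W_1x\|$, we also have

$$r(x,p)\ge\tfrac23\|Dx\|.\tag{17}$$

We take $u_1=a=(e_0,0)$ and write $u_n=(x_n,p_n)$. We call $(i_n)$ *alternating* if $i_n\in\{1,2\}$ for odd $n$ and $i_n=3$ for even $n$.

**Lemma 9.** *Every alternating control sequence is admissible.*

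**Proof.** Generate $(u_n)$ with the given control. Then

$$\tilde x_n=(1-\beta_n)x_n+\beta_ne_0,\qquad x_{n+1}=\tilde x_n-G_{i_n}\tilde x_n.$$

The coordinates $\xi_n:=\langle x_n,e_0\rangle$ and $\tilde\xi_n:=\langle\tilde x_n,e_0\rangle$ do not depend on the control:

$$\xi_1=1,\qquad\tilde\xi_n=\xi_n+\beta_n(1-\xi_n),\qquad\xi_{n+1}=(1-2h)\tilde\xi_n.\tag{18}$$

For $\xi_n\le1$, this recursion is nondecreasing in both $\xi_n$ and $\beta_n$. As $(\beta_n)$ is nonincreasing, induction gives $0<\xi_{n+1}\le\xi_n\le1$. Consequently,

$$(1-2h)\tilde\xi_{n-1}\le\tilde\xi_n\le\tilde\xi_{n-1}.\tag{19}$$

The vector $x_n-\tilde x_n$ is a multiple of $\tilde x_n-e_0$. It is orthogonal to each $A_i\tilde x_n$, because $A_i$ is skew-adjoint and $A_ie_0=0$. Hence $\langle x_n-\tilde x_n,G_i\tilde x_n\rangle$ is independent of $i$. Step 2 therefore amounts to maximizing

$$\sigma_i:=\|G_i\tilde x_n\|^2+\|p_n-P_YJ_i\tilde u_n\|^2,$$

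where $P_Y$ denotes the $Y$-component.

*Odd $n$.* Here $p_n=0$, so

$$\sigma_1=\sigma_2=\|G_1\tilde x_n\|^2+\|G_2\tilde x_n\|^2+\|D\tilde x_n\|^2\ge\|G_3\tilde x_n\|^2=\sigma_3.$$

*Even $n$.* Put $z:=\tilde x_{n-1}$, $j:=i_{n-1}$ and $\beta:=\beta_n$. Then $p_n=W_jz$, so $\sigma_3\ge\|Dz\|^2$. For $l=1,2$,

$$\sigma_l=\|G_l\tilde x_n\|^2+\big\|\tfrac{1+\beta}2W_jz-W_l\tilde x_n\big\|^2.$$

Let $\Pi$ be the projection onto $e_0^\perp$. By (19), there is $t\in[1-2h,1]$ such that

$$\tilde x_n=\Lambda z-(1-\beta)\Pi G_jz,\qquad\Lambda:=\operatorname{diag}(t,1-\beta,\dots,1-\beta).$$

Since $\beta\le\frac12$, the entries of $\frac{1+\beta}2\mathrm{Id}-\Lambda$ have absolute value at most $\frac12$. Using (15) and $\|D\|\le1$, we obtain

$$\|D\tilde x_n\|\le1.02\|Dz\|,\qquad\big\|D\big(\tfrac{1+\beta}2z-\tilde x_n\big)\big\|\le0.52\|Dz\|.$$

Another application of (15) gives

$$\sigma_l\le\big(0.0204^2+0.52^2+(0.015+0.0204)^2\big)\|Dz\|^2\le\tfrac13\sigma_3.\qquad\square$$

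We now use this freedom of choice. The regularization first accumulates mass in the direction $e_1$, where the residual is small. The rotations then carry this mass, with little loss, to $e_K$, where the residual is large.

**Lemma 10.** *There are $c_1>0$ and $\delta\in(0,2^{-9}]$, depending only on $\lambda_1$ and $\theta$, with the following property. Fix a finite initial segment of an alternating control. Let $N$ be sufficiently large, put $h:=\beta_N$, and let $K$ satisfy $w_K\le\delta$. Then the segment has an alternating continuation for which $\langle x_N,e_K\rangle\ge c_1$. Moreover, $\xi_n\ge\frac14$ for $n\le N$.*

**Proof.** For $n\le N$, we have $\beta_n\ge h$. Since $(1-2h)(1+3h)\ge1$, induction in (18) gives $\xi_n\ge\frac14$. By (15), we also have

$$\|x_n\|\le1,\qquad\|\tilde x_n\|\le1,\qquad\|\Pi x_{n+1}\|\le\|\Pi x_n\|+h.$$

Let $n_*$ be an odd index beyond the prescribed segment. Choose the odd index $N_1$ for which

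$$N_2:=N_1+2\sum_{k=1}^{K-1}m_k\in\{N-1,N\}.$$

From $n_*$ to $N_1$, repeat the pair $(2,3)$. Then, for $k=1,\dots,K-1$ in turn, repeat the pair $(j,3)$ exactly $m_k$ times, where $j\equiv k\bmod2$. We call these $2m_k$ steps *stage $k$*.

The ratios $w_{k+1}/w_k=w_k^{-1/3}$ are at least $8$, and $m_k\le161/w_k$. Hence $N-N_1=O(h^{-1/2})=o(\ell_N)$.

*Accumulation.* Put $\eta_n:=\langle x_n,e_1\rangle$. Then $\eta_{n_*}\ge-hn_*$. Since $A_2e_1=0$,

$$\eta_{n+1}=(1-2h)(1-\beta_n)\eta_n+h\tilde\xi_n\qquad(n_*\le n<N_1).$$

For $n\ge N-\ell_N$, the coefficient of $\eta_n$ is at least $1-4h$ by (8). Any product of these coefficients up to time $N$ is at least $1-4h\ell_N\ge\frac12$. Since $h\ell_N\to\lambda_1c_0$, for large $N$ we get

$$\eta_{N_1}\ge\frac h8\,(N_1-N+\ell_N)-hn_*\ge\frac{\lambda_1c_0}9=:2c_1.$$

*Transport.* Define unit vectors by $g_{N_1}:=e_1$ and $g_{n+1}:=e^{-A_{i_n}}g_n$. During stage $k$, they lie in $\operatorname{span}\{e_k,e_{k+1}\}$, and $g_{N_2}=e_K$. In stage $k$,

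$$\|(\mathrm{Id}-G_{i_n})^*g_{n+1}-g_n\|\le\|G_3^*g_{n+1}\|+\tfrac12v_k^2\le4w_{k+1}^2.$$

As $g_n\perp e_0$ and $\beta_n\le2h\le2w_{k+1}^2$, it follows that

$$\langle x_{n+1},g_{n+1}\rangle\ge\langle x_n,g_n\rangle-6w_{k+1}^2.$$

The total loss over all stages is at most

$$\sum_{k=1}^{K-1}12m_kw_{k+1}^2\le1932\sum_{k=1}^{K-1}w_k^{1/3}\le3864\,\delta^{1/3}.$$

If $N_2=N-1$, the last step changes the $e_K$-coordinate by at most $2h+\delta/50\le\delta$. It remains to choose $\delta$ with $4000\,\delta^{1/3}\le c_1$. $\square$

**Theorem 3.** *Assume (B2), (B3), $\rho_n=0$, $\lambda_1\tau_1\le\frac12$ and $I\ge3$. Let $\nu\in[0,1]$. There is $c>0$ such that the following statements hold. Each problem in them has $T_i=0$, linear resolvents and $\mathcal Fu=u-a$, and satisfies (B1) with $L=\gamma=1$ and $R=2$.*

*(a) For each large $N$, there are a problem of dimension $O(\log\log(1/\tau_N))$ satisfying (9) with $M=2$, and a run of Algorithm 1, such that*

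$$r(u_N)\ge c\,\tau_N^\kappa\qquad\text{and}\qquad\min_{n\le N}r(u_n)\ge c\,\tau_N^{1/2+\kappa}.$$

*In particular, for $\nu=0$, we have $r(u_N)\ge c$.*

*(b) For each positive sequence $\varepsilon_n\to0$, there are a single problem in $\ell_2$ satisfying (9) with $M=2$, and a run, such that*

$$\limsup_{n\to\infty}\frac{r(u_n)}{\varepsilon_n\tau_n^\kappa}=\infty.$$

*(c) For each $d\ge6$ and each $N$ large enough in terms of $d$, there are a problem in $\mathbb R^d$ and a run such that*

$$r(u_N)\ge c\,\tau_N^{\omega_d},\qquad\omega_d:=\tfrac12\big(\tfrac23\big)^{\lfloor d/3\rfloor-2}.$$

*After adding one coordinate, on which the resolvents may be nonlinear, the same conclusions hold with no ties in Step 2.*

**Proof.** If $I>3$, we repeat $J_3$. For $h=\beta_N$, Lemmas 9 and 10 and (17) give a run with

$$r(u_N)\ge\tfrac23c_1w_K,\qquad r(u_n)\ge\tfrac16\sqrt h\quad(n\le N).\tag{20}$$

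(a) Let $K$ be the largest integer with $w_K\le\delta$. Then $w_K>\delta^{3/2}$ and $K=O(\log\log(1/h))$.

Replace $u_1=a$ by $(se_0,0)$, where $s\in(0,1]$. This multiplies the whole run by $s$. For $u=(x,p)$, put $\xi:=\langle x,e_0\rangle$. By (17), $|\xi|\le\frac32h^{-1/2}r(u)$. Hence

$$\langle a,u\rangle-\tfrac12\|u\|^2\le\min\{\tfrac12s^2,\ s|\xi|\}\le\tfrac32\,s^{2-\nu}h^{-\nu/2}\,r(u)^\nu.\tag{21}$$

With $s:=h^\kappa$, this proves (9). Multiplying (20) by $s$ gives both estimates.

(b) Apply Lemma 10 repeatedly, each time keeping the control already chosen before the preceding horizon. This gives one alternating control and indices $N_1<N_2<\cdots$ such that $\varepsilon_{N_m}\le4^{-m}$ and (20) holds at $N=N_m$ for the system with $h_m:=\beta_{N_m}$. In each system, $K$ is chosen as in (a).

Take the Hilbert direct sum of these systems, with amplitudes $s_m:=2^{-m}h_m^\kappa$. By Lemma 9, the control is admissible in each summand at every step, so it is admissible in the sum.

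The residual of the sum dominates that of each summand. Summing (21) therefore gives (9). Moreover, $r(u_{N_m})\ge c\,2^{-m}\tau_{N_m}^\kappa$, which proves (b).

(c) Take $K:=\lfloor d/3\rfloor-1$, so that $\dim(X\oplus Y)\le d$. Extend the resolvents by zero on the remaining coordinates. Then $w_K=h^{\omega_d}\le\delta$ for large $N$, and (20) applies.

The last assertion follows from Lemma 8. The added coordinate preserves (9), does not decrease the residual, and leaves $\|u_1\|\le2$. $\square$

**Corollary 1.** *Let the parameters and $I$ be as in Theorem 3. Consider all problems satisfying (B1) with $L=\gamma=1$ and $R=2$.*

*(a) On a given space $\mathcal H$, the supremum of $r(u_N)$ over all problems and runs tends to zero if and only if $\dim\mathcal H<\infty$.*

*(b) For affine problems in $\mathbb R^d$, $d\ge6$, the best exponent $\omega$ in a uniform bound $r(u_N)=O(\tau_N^\omega)$ lies in $[4^{-d-1},\omega_d]$.*

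*(c) Let $\mathcal H$ be infinite dimensional. Assume (9) with $M=2$, and also (10) if $\nu>0$. Then the worst-case values of $\|u_N-x^*\|$ and $r(u_N)$ have exact order $\tau_N^\kappa$, and that of $\min_{n\le N}r(u_n)$ has exact order $\tau_N^{1/2+\kappa}$.*

**Proof.** Embed the examples in $\mathcal H$, extending their resolvents by zero. Then combine Theorems 1–3 with $r(u)\le C\|u-x^*\|$. $\square$

### 4.2. Two Operators without Regularization

For $\tau_n\equiv0$, scheme (13) is the classical maximal-displacement iteration. With one operator, its residual is $O(n^{-1/2})$ [4]. A second operator destroys every dimension-free rate.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For each large $N$, there are two linear firmly nonexpansive mappings on a space of dimension $O(\log N)$, whose only common fixed point is $0$, and a run of (13) with $\beta_n\equiv0$, such that $\|u_1\|=1$ and $r(u_N)\ge c$. Ties can be removed as in Lemma 8.*

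**Proof.** Put $h:=2500/N$ and

$$P_k:=2^{\lfloor(k-1)/2\rfloor}h,\qquad Q_k:=2^{\lfloor k/2\rfloor+1}h.$$

Then $Q_k/P_k\in\{2,4\}$. Also, $P_k=P_{k+1}$ for odd $k$, and $Q_k=Q_{k+1}$ for even $k$.

Let $\delta\le10^{-4}$ be a small absolute constant, and let $K$ be the largest integer with $P_K\le\delta$. Regard $X:=\mathbb C^K$ as a real Hilbert space, and put $P:=\operatorname{diag}(P_k)$ and $Q:=\operatorname{diag}(Q_k)$. Define the complex-linear operators $A_j$ by (14) with $m_k:=\lceil200/P_k\rceil$, so that $\|A_jx\|\le\|Px\|/100$. With $\mathbf i:=\sqrt{-1}$, put

$$Z_1:=\mathbf iP+A_1,\qquad Z_2:=\mathbf iQ+A_2,$$

$$G_1:=50P^2+Z_2-Z_1,\qquad G_2:=50P^2+2Z_1-Z_2.$$

*The resolvents.* The vectors $G_1x$ and $G_2x$ differ from $\mathbf i(Q-P)x$ and $\mathbf i(2P-Q)x$, respectively, by at most $0.035\|Px\|$. Since $(Q_k-P_k)^2-(2P_k-Q_k)^2\in\{P_k^2,5P_k^2\}$, we obtain

$$\langle G_jx,x\rangle=50\|Px\|^2,\qquad\|G_jx\|\le4\|Px\|,$$

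$$\tfrac12\|Px\|^2\le\|G_1x\|^2-\|G_2x\|^2\le6\|Px\|^2.$$

Let $W$ be the positive definite operator with $\frac34W^2=G_1^*G_1-G_2^*G_2$, and put $V:=WG_1W^{-1}$. Then $\frac23\|Px\|^2\le\|Wx\|^2\le8\|Px\|^2$, and hence $\|V\|\le14\delta\le\frac14$. On $X\oplus X$, define

$$J_1(x,p):=\big(x-G_1x,\ \tfrac12p+Wx+V(p-Wx)\big),\qquad J_2(x,p):=(x-G_2x,\,0).$$

The mapping $J_2$ is firmly nonexpansive and fixes only $0$. Since $\|Wx+V(p-Wx)\|^2\le25\|Px\|^2+\frac18\|p\|^2$, we also have

$$\langle J_1u,u-J_1u\rangle\ge(50-16-25)\|Px\|^2+\tfrac18\|p\|^2\ge0.$$

*The admissible controls.* The selection at $u=(x,p)$ is determined by the sign of

$$\psi(u):=\|u-J_1u\|^2-\|u-J_2u\|^2=\tfrac34\|Wx\|^2+\big\|\tfrac12p-Wx-V(p-Wx)\big\|^2-\|p\|^2.$$

There are three cases to consider.

1. If $p=0$, then $\psi\ge0$. Applying $J_1$ leads to a point of the form $(x,Wx)$.
2. At $(x,Wx)$, we have $\psi=0$. Applying $J_2$ returns to case 1. Applying $J_1$ leads to $(x-G_1x,\frac32q)$, where $q:=Wx$.
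3. At this last point,
$$\psi=\tfrac34\|q-Vq\|^2+\big\|\tfrac14q-\tfrac12Vq+V^2q\big\|^2-\tfrac94\|q\|^2\le0,$$
because $\|V\|\le\frac14$. Applying $J_2$ returns to case 1.

Starting from $u_1:=(e_1,0)$, every concatenation of the words $(1,2)$ and $(1,1,2)$ is therefore admissible.

*Transport.* These two words act on $x$ by the contractions

$$\Phi_1:=(\mathrm{Id}-G_2)(\mathrm{Id}-G_1),\qquad\Phi_2:=(\mathrm{Id}-G_2)(\mathrm{Id}-G_1)^2.$$

We have $G_1+G_2=Z_1+100P^2$ and $2G_1+G_2=Z_2+150P^2$. The matrices $G_j$ are tridiagonal, with entries $O(P_k)$ in column $k$. For $k\equiv j\bmod2$, the space $X_k:=\operatorname{span}_{\mathbb C}\{e_k,e_{k+1}\}$ is invariant under $Z_j$. Expanding the products gives

$$\|\Phi_jg-e^{-Z_j}g\|\le CP_k^2\|g\|\qquad(g\in X_k),$$

with an absolute constant $C$.

On $X_k$, the operator $Z_j-A_j$ is an imaginary scalar. Hence $\Phi_j^{m_k}e_k$ lies within $Cm_kP_k^2\le201\,CP_k$ of a unimodular multiple of $e_{k+1}$. The stages $k=1,\dots,K-1$ thus carry $e_1$ to within $O(\delta)$ of a unimodular multiple of $e_K$. They use at most $3\sum_km_k\le2412/h<N-1$ steps.

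Precede these stages by as many words $(1,1,2)$ as fit into a total of $N-1$ steps. Since $Z_2e_1=\mathbf iQ_1e_1$, these words change $e_1$ only by a phase and an error $O(Nh^2)=O(h)$. At most two steps remain at the end, and each moves $x$ by at most $4\delta$.

For small $\delta$, the $K$th coordinate of $x_N$ therefore has modulus at least $\frac12$. As $P_K>\delta/2$, we conclude that

$$r(u_N)\ge\|G_1x_N\|\ge\|Px_N\|/\sqrt2\ge\delta/8.\qquad\square$$

## 5. Applications

We verify the source condition in two standard settings. In both, we assume (B1)–(B3) and (10).

### 5.1. Split Feasibility Problems

Let $\mathcal C$ and $\mathcal Q$ be closed convex sets, and let $A$ be a bounded linear operator. The consistent problem of finding $u\in\mathcal C$ with $Au\in\mathcal Q$ is (1) with

$$(T_1,S_1)=(0,N_{\mathcal C}),\qquad(T_2,S_2)=\big(A^*(\mathrm{Id}-P_{\mathcal Q})A,\,0\big),$$

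where $N_{\mathcal C}$ is the normal cone operator.

**Corollary 2.** *If $-\mathcal Fx^*=v+A^*w$ for some $v\in N_{\mathcal C}(x^*)$ and $w\in N_{\mathcal Q}(Ax^*)$, then $\|u_N-x^*\|=O(\tau_N^{1/4})$.*

**Proof.** We have $\operatorname{dist}(u,\mathcal C)\le r(u)$ and

$$\operatorname{dist}(Au,\mathcal Q)^2\le\langle T_2u,u-x^*\rangle\le r(u)\|u-x^*\|/\lambda_1.$$

Therefore,

$$\langle\mathcal Fx^*,x^*-u\rangle\le\|v\|\,r(u)+\|w\|\big(r(u)\|u-x^*\|/\lambda_1\big)^{1/2}.$$

For $r(u)\le1$, Young's inequality gives (9) with $\nu=2/3$. For $r(u)>1$, it follows from the case $\nu=0$. Now apply Theorem 1. $\square$

### 5.2. Minimum-Norm Interpolation in Linear Regression

Consider a consistent system of observations $\langle a_i,u\rangle=b_i$ with $a_i\ne0$. Let $T_i=0$, let $S_i$ be the normal cone operator of the $i$th hyperplane, and let $\mathcal F=\mathrm{Id}$.

The minimum-norm interpolant has the form $x^*=\sum_i\alpha_ia_i$. Hence (9) holds with $\nu=1$ and $M=\sum_i|\alpha_i|\|a_i\|$. For $\tau_n=b/(n+n_0)$ with $b>1/\underline\lambda$, Theorem 1 gives $\|u_N-x^*\|=O(N^{-1/2})$. The constant depends on the data only through $M$ and $R$, so Algorithm 1 matches the rate of the relaxed greedy algorithm [19].

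## 6. Conclusions

For three or more inclusions, and under the parameter conditions of Corollary 1, we have found the exact worst-case orders of the error, the last residual and the best residual of the greedy regularized Tseng method. Without a source condition, the last residual has a uniform rate only in finite dimensions. Returning the recent iterate with the smallest displacement restores a dimension-free residual rate at no additional cost.

Two questions remain open. The first is the last-iterate rate of the regularized method for exactly two inclusions, since Theorem 4 covers only the unregularized case. The second is the dependence of the best exponent on the dimension for nonlinear operators, where our guaranteed exponent is doubly exponentially small.
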